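\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\E}{E}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\title{Finite Sample Complexity of Sequential Monte Carlo\\ Without Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite sample error bound of Marion, Mathews and Schmidler for sequential Monte Carlo samplers. One induction shows that the resampling distributions obey Markov's inequality up to a small additive error, and an error bound then follows from Chebyshev's inequality. No coupling or approximate independence of the particles is needed. The argument uses only the mixing time from a warm start, at an accuracy that need not depend on the number of particles. An elementary inequality for independent sums recovers the theorem with its stated constants.
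\end{abstract}

\section{Introduction}

A sequential Monte Carlo (SMC) sampler \cite{chopin02,ddj06} approximates a target distribution $\pi$ by moving $N$ particles through distributions $\mu_0,\dots,\mu_S=\pi$. At each step the particles are weighted, resampled, and moved by $t$ transitions of a Markov kernel. The limit $N\to\infty$ is well understood \cite{chopin04,delmoral04}, but a comparison of cost with Markov chain Monte Carlo requires explicit choices of $N$ and $t$.

Marion, Mathews and Schmidler \cite{mms} gave such choices in terms of a bound on the density ratios and the warm-start mixing times of the kernels. Their $N$ is logarithmic in $S$, whereas variance bounds such as that of Lee and Santana-Gijzen \cite{lee} take $N$ linear in $S$. Their proof, inspired by Lov\'asz and Vempala \cite{lv}, couples each generation of particles to an independent sample from $\mu_s$. The method has been extended to unbounded weights \cite{mms2} and to multimodal targets \cite{ms}. Le Fay, Chopin and Vihola \cite{lcv} adapt it to waste-free SMC under a spectral gap. For standard SMC they restate the theorem under a stronger mixing condition and refer to the original proof. We know of no proof that avoids the coupling.

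In this paper we prove the theorem of \cite{mms} from a single inequality. If $\eta_s$ is the weighted empirical measure used for resampling at step $s$, then
\[
\E\big[1\wedge\eta_s(\varphi)\big]\le \tfrac32\,\mu_s(\varphi)+e_s
\qquad\text{for every }\varphi\ge0,
\]
where $e_s$ is small and linear in $s$. The inequality at step $s+1$ follows from the inequality at step $s$ applied to a different test function. We retain one idea from \cite[Lemma 3]{mms}: a lower bound on the average weight keeps the law of a resampled particle warm. We dispense with the auxiliary particles, the maximal coupling, the independence lemmas and the conditioning on the success of earlier steps.

Section~\ref{sec:smc} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:bounds} contains the proofs. Section~\ref{sec:compare} compares them with the coupling proof and describes two steps of that proof which they repair. Appendix~\ref{app} proves a tail bound for independent variables that is needed only for the numerical constant in front of $\epsilon^{-2}$.

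\section{Sequential Monte Carlo}\label{sec:smc}

\subsection{Notation}

All functions on the state space $(\mathcal X,\mathcal B)$ are measurable and real valued. We write $\mu(f)=\int f\,d\mu$, $x\wedge y=\min\{x,y\}$ and $x_\pm=\max\{\pm x,0\}$. A Markov kernel $K$ acts by $Kf(x)=\int K(x,dy)f(y)$ and $\nu K(f)=\nu(Kf)$. Total variation distance is $\|\nu-\mu\|_{\TV}=\sup_{B}|\nu(B)-\mu(B)|$.

A probability measure $\nu$ is \emph{$\omega$-warm} for $\mu$ if $\nu\le\omega\mu$. If $K$ leaves $\mu$ invariant, its warm mixing time is
\[
\tau(\delta,\omega)=\min\big\{t:\ \|\nu K^t-\mu\|_{\TV}\le\delta\ \text{ for every $\omega$-warm }\nu\big\}.
\]
By invariance, the same bound holds for every $t\ge\tau(\delta,\omega)$.

We use two standard facts about the average $\bar Y$ of $N$ independent variables with values in an interval of length $\ell$. Its variance is at most $\ell^2/(4N)$, and Hoeffding's inequality \cite{hoeffding} gives $\Pr(\bar Y<\E\bar Y-x)\le e^{-2Nx^2/\ell^2}$ for $x>0$.

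\subsection{The algorithm}

Let $\mu_0,\dots,\mu_S=\pi$, with $S\ge1$, have densities $q_s/z_s$ with respect to a common measure. Let the weight functions $w_s\ge0$ satisfy $q_s=w_sq_{s-1}$, and let $K_s$ be a $\mu_s$-invariant Markov kernel. The particles $X_0^1,\dots,X_0^N$ are independent draws from $\mu_0$. Step $s=1,\dots,S$ has three parts.
\begin{enumerate}
\item[(i)] Form the weighted empirical measure $\eta_s$, given by
\[
\eta_s(\varphi)=\frac{\sum_{n}w_s(X_{s-1}^n)\,\varphi(X_{s-1}^n)}{\sum_{n}w_s(X_{s-1}^n)}.
\]
If all weights vanish, $\eta_s$ may be any probability measure.
\item[(ii)] Draw $N$ points independently from $\eta_s$.
\item[(iii)] Move each point independently by $P_s=K_s^t$ to obtain $X_s^1,\dots,X_s^N$.
\end{enumerate}
The estimator of $\pi(f)$ is $\hat f=N^{-1}\sum_nf(X_S^n)$.

\subsection{Probability space}

Let $\mathcal F_s$ be generated by the particles of generations $0,\dots,s$, so that $\eta_s$ is $\mathcal F_{s-1}$-measurable. The only property of (ii) and (iii) that we use is
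\begin{equation}\label{eq:iid}
\text{given $\mathcal F_{s-1}$, the particles $X_s^1,\dots,X_s^N$ are i.i.d.\ with law $\eta_sP_s$.}
\end{equation}

\section{Main result}\label{sec:main}

The assumptions are those of \cite{mms}, and hold for $s=1,\dots,S$.

\medskip
\noindent\textbf{AS1.} \emph{The weights satisfy $w_s\le W$ and the normalizing constants satisfy $z_{s-1}/z_s\le Z$.}

\smallskip
\noindent\textbf{AS2.} \emph{The $\mu_s$-invariant kernel $K_s$ has warm mixing time $\tau_s(\delta,\omega)$.}
\medskip

Put $\gamma=WZ$ and $g_s=w_sz_{s-1}/z_s$. Then $0\le g_s\le\gamma$ and $\mu_{s-1}(g_s\varphi)=\mu_s(\varphi)$, so in particular $\gamma\ge1$. Replacing $w_s$ by $g_s$ does not change $\eta_s$.

\begin{theorem}[{\cite[Theorem 1]{mms}}]\label{thm:main}
Suppose that AS1 and AS2 hold, that $\epsilon>0$, and that
\begin{enumerate}
\item $N\ge\frac12\log(128S)\cdot\max\{9W^2Z^2,\ \epsilon^{-2}\}$,
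\item $t\ge\max_s\tau_s\big(\frac1{8NS},2\big)$.
\end{enumerate}
Then $\Pr\big(|\hat f-\pi(f)|\le\epsilon\big)\ge3/4$ for every $f$ with $|f|\le1$.
\end{theorem}

Our argument also gives a bound in which $N$ and the mixing accuracy can be chosen separately.

\begin{theorem}\label{thm:general}
Suppose that AS1 and AS2 hold, that $N\ge4\gamma^2$, and that $t\ge\max_s\tau_s(\delta,2)$ for some $\delta>0$. Put
\[
e_s=s\,e^{-N/(2\gamma^2)}+12(s-1)\gamma^2\delta .
\]
If $f$ takes values in an interval of length $\ell$, then for every $\epsilon>0$
\[
\Pr\big(|\hat f-\pi(f)|>\epsilon\big)\le\frac{\ell^2}{4N\epsilon^2}+\frac{3\ell\delta}{\epsilon}+e_S .
\]
\end{theorem}

\begin{corollary}\label{cor}
Under AS1 and AS2, the conclusion of Theorem~\ref{thm:main} also holds when
\begin{enumerate}
\item $N\ge\max\{2\gamma^2\log(32S),\ 8\epsilon^{-2}\}$,
\item $t\ge\max_s\tau_s(\delta,2)$ with $\delta=\frac1{192}\min\{\epsilon,\ 1/(\gamma^2S)\}$.
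\end{enumerate}
\end{corollary}

Indeed, with $\ell=2$ the bound is at most $\frac18+\frac1{32}+\frac1{32}+\frac1{16}=\frac14$. Here $\log S$ no longer multiplies $\epsilon^{-2}$, and $t$ does not depend on $N$.

\section{Error bounds}\label{sec:bounds}

Throughout this section we work under the hypotheses of Theorem~\ref{thm:general} and write
\[
\kappa=2\gamma^2/N\le\tfrac12,\qquad \alpha=e^{-N/(2\gamma^2)} .
\]

\subsection{Inductive argument}

Both theorems rest on the following lemma.

\begin{lemma}\label{lem:key}
For $s=1,\dots,S$ and every $\varphi\ge0$,
\[
\E\big[1\wedge\eta_s(\varphi)\big]\le\tfrac32\,\mu_s(\varphi)+e_s .
\]
\end{lemma}

Its proof uses one estimate for the Markov transitions and one for the weighting. The first restates warm mixing in terms of functions.

\begin{lemma}\label{lem:mix}
Let $\psi$ take values in an interval of length $\ell$, and put $r=P_s\psi-\mu_s(\psi)$. Then $\mu_s(r_+)=\mu_s(r_-)\le\ell\delta$.
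\end{lemma}

\begin{proof}
Invariance gives $\mu_s(r)=0$, hence the equality. Let $B=\{r>0\}$. The measure $\nu$ with density $1+\mathbf 1_B-\mu_s(B)$ relative to $\mu_s$ is a $2$-warm probability measure. Therefore
$\mu_s(r_+)=\nu(r)=\nu P_s(\psi)-\mu_s(\psi)\le\ell\delta$.
\end{proof}

The second says that normalizing the weights costs a factor $1+\kappa$. It uses the expansion of a ratio familiar from bias bounds for importance sampling; see for example \cite{agapiou}.

\begin{lemma}\label{lem:weight}
Let $X^1,\dots,X^N$ be i.i.d.\ with any law $m$, let $0\le g\le\gamma$, and let $\eta$ be their empirical measure weighted by $g$ as in (i). Then for every $\varphi\ge0$
\[
\E\big[1\wedge\eta(\varphi)\big]\le\alpha+(1+\kappa)\Big[m\big(N\wedge g\varphi\big)+\big(1-m(g)\big)_+\Big].
\]
\end{lemma}

\begin{proof}
Put $\bar g=N^{-1}\sum_ng(X^n)$, $\xi=\bar g-m(g)$, $d=(1-m(g))_+$ and $V=1-\xi+2\xi^2>0$. Hoeffding's inequality gives $\Pr(\xi<-\frac12)\le\alpha$. When $\xi\ge-\frac12$,
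\[
\frac1{\bar g+d}\le\frac1{1+\xi}=1-\xi+\frac{\xi^2}{1+\xi}\le V .
\]
Now use $1\wedge\frac xy\le\frac{x+d}{y+d}$ with $y=\bar g$, and the subadditivity of $x\mapsto1\wedge x$. This gives
\[
1\wedge\eta(\varphi)\le\mathbf 1\{\xi<-\tfrac12\}+\sum_{n=1}^N1\wedge\frac{V\cdot\big((g\varphi)(X^n)+d\big)}N .
\]
(If $\bar g=0$ and $\xi\ge-\frac12$, then $Vd\ge1$ and the bound still holds.) Given $X^n$, the variable $\xi$ has mean at most $\gamma/N$ in absolute value and variance at most $\gamma^2/(4N)$. Since $\gamma\ge1$ and $N\ge4$,
\[
\E[V\mid X^n]\le1+\frac\gamma N+\frac{2\gamma^2}{N^2}+\frac{\gamma^2}{2N}\le1+\kappa .
\]
By Jensen's inequality given $X^n$, the sum has expectation at most $m\big(N\wedge(1+\kappa)(g\varphi+d)\big)$, which is at most $(1+\kappa)[m(N\wedge g\varphi)+d]$.
\end{proof}

To keep the factors $1+\kappa$ from compounding, we apply the mixing estimate to a fraction $3\kappa$ of the test function and pass the rest to the induction hypothesis.

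\begin{proof}[Proof of Lemma~\ref{lem:key}]
For $s=1$, apply Lemma~\ref{lem:weight} with $m=\mu_0$ and $g=g_1$ to get
\begin{equation}\label{eq:base}
\E\big[1\wedge\eta_1(\varphi)\big]\le(1+\kappa)\,\mu_1(\varphi)+\alpha .
\end{equation}
Suppose the claim holds at some $s<S$ for all nonnegative functions. Given $\varphi\ge0$, write $g=g_{s+1}$ and $\psi=N\wedge g\varphi$, and define
\[
\varphi'=(1-2\kappa)\,P_s\psi+3\kappa\,\big(P_s\psi-\mu_s(\psi)\big)_++(1+\kappa)\,(1-P_sg)_+\ \ge0 .
\]
By \eqref{eq:iid} we may apply Lemma~\ref{lem:weight} given $\mathcal F_{s-1}$, with $m=\eta_sP_s$. Since $1+\kappa=(1-2\kappa)+3\kappa$ and $(1-m(g))_+\le\eta_s\big((1-P_sg)_+\big)$, we obtain
\[
\E\big[1\wedge\eta_{s+1}(\varphi)\mid\mathcal F_{s-1}\big]\le\alpha+3\kappa\,\mu_s(\psi)+\eta_s(\varphi').
\]
The left side is at most $1$, so $\eta_s(\varphi')$ may be replaced by $1\wedge\eta_s(\varphi')$. Lemma~\ref{lem:mix}, applied to $\psi$ and to $g$ (for which $\mu_s(g)=1$), gives
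\[
\mu_s(\varphi')\le(1-2\kappa)\mu_s(\psi)+3\kappa N\delta+\tfrac32\gamma\delta
\le(1-2\kappa)\mu_s(\psi)+8\gamma^2\delta .
\]
Take expectations and apply the induction hypothesis to $\varphi'$:
\[
\E\big[1\wedge\eta_{s+1}(\varphi)\big]
\le\alpha+3\kappa\,\mu_s(\psi)+\tfrac32(1-2\kappa)\mu_s(\psi)+12\gamma^2\delta+e_s
=\tfrac32\,\mu_s(\psi)+e_{s+1}.
\]
Finally, $\mu_s(\psi)\le\mu_s(g\varphi)=\mu_{s+1}(\varphi)$.
\end{proof}

\subsection{Error of the estimator}\label{sec:estimator}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $r=P_Sf-\pi(f)$. By \eqref{eq:iid}, given $\mathcal F_{S-1}$ the error $\hat f-\pi(f)$ has mean $\eta_S(r)$ and variance at most $\ell^2/(4N)$. Chebyshev's inequality and $1\wedge x^2\le1\wedge|x|$ give
\[
\Pr\big(|\hat f-\pi(f)|>\epsilon\mid\mathcal F_{S-1}\big)\le\frac{\ell^2}{4N\epsilon^2}+1\wedge\eta_S\big(|r|/\epsilon\big).
\]
Apply Lemma~\ref{lem:key} to $\varphi=|r|/\epsilon$, noting that $\pi(|r|)\le2\ell\delta$ by Lemma~\ref{lem:mix}.
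\end{proof}

From now on assume the hypotheses of Theorem~\ref{thm:main}, and put $L=\log(128S)>4.85$ and $\delta=1/(8NS)$. Then
\begin{equation}\label{eq:sizes}
\frac{\gamma^2}N\le\frac2{9L},\qquad N\ge22,\qquad N\epsilon^2\ge\frac L2,\qquad
e_S\le\frac{1-1/S}{3L}+10^{-4},
\end{equation}
where the last bound uses $S\alpha\le S(128S)^{-9/4}<10^{-4}$. In particular $N\ge4\gamma^2$ and $N\epsilon\ge3L/2$. For $\ell=1$, Theorem~\ref{thm:general} bounds the probability of error by
\[
\frac1{2L}+\frac1{4SL}+\frac{1-1/S}{3L}+10^{-4}\le\frac5{6L}+10^{-4}<0.18 .
\]
This proves Theorem~\ref{thm:main} for $0\le f\le1$. By rescaling, it proves the theorem for $|f|\le1$ with $4\epsilon^{-2}$ in place of $\epsilon^{-2}$.

\subsection{The stated constant}\label{sec:constant}

The remaining factor $4$ concerns independent sums. If $S=1$, $\mu_0=\pi$ and $K_1(x,\cdot)=\pi$, the particles are i.i.d., and Theorem~\ref{thm:main} asserts an error probability of at most $1/4$ when $N\epsilon^2=\frac12\log128$. For $|f|\le1$, Chebyshev's inequality gives only about $0.41$, and Hoeffding's about $0.59$. Any proof of the stated constant therefore needs a sharper tail bound. We use the following one, proved in Appendix~\ref{app}.

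\begin{lemma}\label{lem:tail}
Let $\bar Y$ be the average of $N\ge22$ i.i.d.\ variables in $[-1,1]$. Let $c\in\mathbb R$, $T=\sqrt N(\bar Y-c)$ and $b=\E T$. For $(a,q)=(1.555,\,0.787)$ and for $(a,q)=(1.645,\,0.819)$,
\[
\Pr(|T|\le a)\ge q\cdot\frac{1-b^2/a^2}{1+0.14\,|b|}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Again let $r=P_Sf-\pi(f)$, so that $\pi(|r|)\le4\delta$. We apply Lemma~\ref{lem:tail} given $\mathcal F_{S-1}$, with $T=\sqrt N(\hat f-\pi(f))$ and $b=\sqrt N\,\eta_S(r)$. In both cases below $a\le\sqrt{L/2}\le\sqrt N\epsilon$, so it suffices to show that $\Pr(|T|\le a)\ge3/4$.

\emph{Case $S\ge2$.} Take $a=1.645$. Since $0.14\le1/a$, the lemma gives
\[
\Pr(|T|\le a\mid\mathcal F_{S-1})\ge0.819\,\Big(1-1\wedge\frac{|b|}a\Big).
\]
Here $L>5.54$ and $N\ge25$, so Lemma~\ref{lem:key} and \eqref{eq:sizes} give
\[
\E\Big[1\wedge\frac{|b|}a\Big]\le\frac{6\delta\sqrt N}a+e_S
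\le\frac{0.092}S+0.061\Big(1-\frac1S\Big)+10^{-4}<0.08 .
\]
Hence $\Pr(|T|\le a)\ge0.819\cdot0.92>3/4$.

\emph{Case $S=1$.} Take $a=1.555$. Since $\frac{1-x}{1+y}\ge1-x-y$ for $x,y\ge0$, the lemma gives
\[
\Pr(|T|>a)\le0.213+\E\big[1\wedge0.111|b|\big]+\E\big[1\wedge0.33\,b^2\big].
\]
By \eqref{eq:base} with $\kappa<0.1$, the first expectation is at most $1.1\cdot0.111/(2\sqrt N)+\alpha<0.0132$.

For the second, let $\bar g=N^{-1}\sum_ng_1(X_0^n)$. Then $b\bar g=N^{-1/2}\sum_n(g_1r)(X_0^n)$, and the summands are i.i.d.\ with mean $\pi(r)=0$. Also $\pi(r^2)=\pi(r\,P_1f)\le\pi(|r|)\le4\delta$. Thus
\[
\E[(b\bar g)^2]\le\gamma\,\pi(r^2)\le\frac\gamma{2N}<0.023 .
\]
Hoeffding's inequality gives $\Pr(\bar g<\frac35)\le e^{-1.44L}<0.001$. The second expectation is therefore at most $0.001+0.33\cdot\frac{25}9\cdot0.023<0.0221$. Finally, $0.213+0.0132+0.0221<1/4$.
\end{proof}

\section{Comparison with the coupling proof}\label{sec:compare}

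The proof in \cite{mms} aims to show that a whole generation is close in total variation to an independent sample from $\mu_s$. Lemma~\ref{lem:key} asks for much less, and the independence we need is already supplied by \eqref{eq:iid}. The two proofs also differ in what they establish. We refer to the arXiv version of \cite{mms}.

\subsection{The mixing condition}

Appendix A of \cite{mms} couples $P_s(x,\cdot)$ to $\mu_s$ at each resampled point $x$. If $x$ has law $\nu$, this coupling fails with probability
\[
\int\|P_s(x,\cdot)-\mu_s\|_{\TV}\,\nu(dx).
\]
The argument there identifies this integral with $\|\nu P_s-\mu_s\|_{\TV}$, which can be far smaller. For example, consider lazy random walks on a family of $k$-regular expanders. Then $\tau(\delta,2)$ is bounded independently of the number of vertices $n$, while the integrand is at least $1-(k+1)^t/n$.

The version of the theorem in \cite[Theorem 2.2]{lcv} assumes a bound on the integral itself, through the $\beta$-mixing time. Our proof shows that the warm mixing time originally stated is sufficient.

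\subsection{The constant}

Lemma 5 of \cite{mms} applies Hoeffding's inequality to functions with $|f|\le1$ using the exponent for an interval of length $1$. With the exponent corrected, that calculation covers $0\le f\le1$, or $|f|\le1$ with $4\epsilon^{-2}$. This is the statement reached at the end of Section~\ref{sec:estimator}. Lemmas~\ref{lem:key}--\ref{lem:weight} and Chebyshev's inequality thus replace the entire coupling argument, and Lemma~\ref{lem:tail} serves only to remove the factor $4$.

\section{Conclusion}

The finite sample bound for SMC follows from a truncated first moment inequality for the resampling distributions. The same inequality removes the dependence of the mixing accuracy on the number of particles (Corollary~\ref{cor}). Our argument uses bounded weights, both in Lemma~\ref{lem:weight} and when Lemma~\ref{lem:mix} is applied to $g_{s+1}$. We have not treated the $L_2$ condition of \cite{mms2} or the local mixing conditions of \cite{ms}.

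\appendix
\section{A tail bound for independent sums}\label{app}

The proof uses the Stein operator of the binomial distribution \cite{ehm}, which for monotone test functions yields an inequality for all bounded summands. For other tail bounds obtained by Stein's method see \cite{chatterjee}. Our test function is built from
\[
\Lambda(x)=x^5+5x^3+15x,
\]
a Taylor polynomial of the odd solution of the Gaussian Stein equation $y'-xy=15$.

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
We may assume $|b|<a$. Put $h=N^{-1/2}<0.215$, $u=a-0.215\in\{1.34,\,1.43\}$ and $\theta=\Lambda(u)/a<25.6$. Let $G$ equal $\Lambda$ on $[-u,u]$, and let $G(x)=\theta a\operatorname{sign}(x)$ elsewhere. Then $G$ is odd and nondecreasing, with Lipschitz constant $\Lambda'(u)<67$. Write
\[
A=\frac{G(T+h)+G(T-h)}2,\qquad D=\frac{G(T+h)-G(T-h)}{2h}\in[0,67].
\]

\emph{The Stein inequality.} Let $Y_1,\dots,Y_N$ be the variables and $p$ their mean. The variable $U_n=T-hY_n$ is independent of $Y_n$ and lies in $[T-h,T+h]$. Hence
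\[
(1-p)\E\big[(1+Y_n)G(T-h)\big]\le(1-p^2)\E G(U_n)\le(1+p)\E\big[(1-Y_n)G(T+h)\big].
\]
Average over $n$ and use $\bar Y-p=h(T-b)$ to get $\E[(T-b)A-(1-p\bar Y)D]\le0$. Since $\E(T-b)=0$, it follows that
\[
\E H\le0,\qquad\text{where }H=(T-b)(A+\theta b)-(1-p\bar Y)D .
\]

\emph{Outside the interval.} If $|T|>a$, then $D=0$ and $A=\theta a\operatorname{sign}(T)$. So $H\ge\theta(a^2-b^2)$.

\emph{Inside the interval.} Let $|T|\le a$. We have $-p\bar Y\le\frac14(\bar Y-p)^2\le\frac14h^2(T^2+3a|b|)$ and $\frac34h^2a\cdot67<4$. Therefore
\begin{equation}\label{eq:inside}
-H\le\Big[\big(1+\tfrac14h^2T^2\big)D-TA\Big]+|b|\,|A-\theta T|+4|b|+\theta b^2 .
\end{equation}

We first bound the bracket by $15.25$. It is even in $T$, so let $T\ge0$. If $T-h\ge u$, it is negative. Otherwise $G(T-h)=\Lambda(T-h)$, while $G(T+h)\le\Lambda(T+h)$ appears with coefficient $(1-hT/2)^2/(2h)\ge0$. So we may replace $G$ by $\Lambda$. With $k=15+5h^2+h^4<15.25$, the bracket then expands to
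\[
k-h^2\big(5+5h^2-\tfrac k4\big)T^2-h^2\big(\tfrac{25}4-\tfrac52h^2\big)T^4-\big(1-\tfrac54h^2\big)T^6\le k .
\]

Next we show $|A-\theta T|\le6$. By oddness it suffices to check that $|G(x)-\theta x|\le6$ on $[0,a+h]$. On $[u,a+h]$ this quantity is $\theta|a-x|\le0.215\,\theta<6$. On $[0,u]$ the function $G(x)-\theta x$ is convex, hence at most its value $0.215\,\theta$ at $u$, and it is at least $5x^3-10.6x>-6$.

Now \eqref{eq:inside} gives $H\ge-15.25-10|b|-\theta b^2$ when $|T|\le a$. Combining the two regions,
\[
0\ge\E H\ge\theta(a^2-b^2)-\big(\theta a^2+15.25+10|b|\big)\Pr(|T|\le a).
\]
The number $\theta a^2=a\Lambda(u)$ exceeds $56.68$ for $a=1.555$ and $69.17$ for $a=1.645$. In both cases $\theta a^2/(\theta a^2+15.25)\ge q$ and $10/(\theta a^2+15.25)\le0.14$, which proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{chopin02} N. Chopin. A sequential particle filter method for static models. \emph{Biometrika} 89, 2002.

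\bibitem{ddj06} P. Del Moral, A. Doucet and A. Jasra. Sequential Monte Carlo samplers. \emph{J. R. Stat. Soc. Ser. B} 68, 2006.

\bibitem{chopin04} N. Chopin. Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. \emph{Ann. Statist.} 32, 2004.

\bibitem{delmoral04} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.

\bibitem{mms} J. Marion, J. Mathews and S. C. Schmidler. Finite sample complexity of sequential Monte Carlo estimators. \emph{Ann. Statist.} 51, 2023. Numbering follows arXiv:1803.09365.

\bibitem{lee} H. Lee and M. Santana-Gijzen. Convergence bounds for sequential Monte Carlo on multimodal distributions using soft decomposition. arXiv:2405.19553.

\bibitem{lv} L. Lov\'asz and S. Vempala. Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm. \emph{J. Comput. System Sci.} 72, 2006.

\bibitem{mms2} J. Marion, J. Mathews and S. C. Schmidler. Finite sample bounds for sequential Monte Carlo and adaptive path selection using the $L_2$ norm. arXiv:1807.01346.

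\bibitem{ms} J. Mathews and S. C. Schmidler. Finite sample complexity of sequential Monte Carlo estimators on multimodal target distributions. arXiv:2208.06672.

\bibitem{lcv} Y. Le Fay, N. Chopin and M. Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352, 2026.

\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem{agapiou} S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. \emph{Statist. Sci.} 32, 2017.

\bibitem{ehm} W. Ehm. Binomial approximation to the Poisson binomial distribution. \emph{Statist. Probab. Lett.} 11, 1991.

\bibitem{chatterjee} S. Chatterjee. Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138, 2007.

\end{thebibliography}

\end{document}
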